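# Weight-Free Marginal Posterior Density Estimation in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The benchmark for estimating a marginal posterior density from simulated draws is the conditional marginal density estimator (CMDE). It needs the normalizing constant of a conditional density at every draw. Chen's importance weighted estimator avoids these constants, but it needs a weighting density close to the unknown conditional. We show that neither is necessary. We propose an estimator whose coefficients are permanents of a matrix of values of the unnormalized joint density. It has no tuning parameter and determines the marginal density up to one overall constant. For independent draws, the normalized estimator is exactly unbiased. Let $\tau$ be the relaxation time of the two-block Gibbs sampler. For every posterior with $\tau<\infty$ and every sample size, the squared Hellinger risk is at most $C\tau\log(2\tau)$ times that of the CMDE, where $C$ is an absolute constant. For cumulative risk the factor is $C\tau$. No condition on dimension, smoothness, tails or support is needed. When both blocks have high dimension, every method using a subexponential number of density evaluations loses a factor of order $\tau$ on some posterior. A normal model and an order-constrained model illustrate the results.

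**Keywords:** Broken sample, Maximal correlation, Monte Carlo, Oracle inequality, Permanent, Rao–Blackwellization.

## 1 Introduction

Split a $k$-dimensional parameter as $\theta=(x,y)$, where $x\in R^j$ is of interest and $y\in R^{k-j}$ is not. The posterior density is $\pi=q/\int q$, where $q$ can be evaluated and $\int q$ is unknown. Given draws $(X_i,Y_i)$, $1\le i\le n$, from $\pi$, we want the marginal density $f(x)=\int\pi(x,y)\,dy$.

The CMDE of Gelfand and Smith (1990) and Gelfand, Smith and Lee (1992) is

$$\hat f^C_n(x)=\frac1n\sum_{l=1}^n\frac{q(x,Y_l)}{\int q(u,Y_l)\,du}. \tag{1.1}$$

It calls for $n$ integrals of dimension $j$. Chen (1994) removed them with the importance weighted marginal density estimator (IWMDE)

$$\frac1n\sum_{l=1}^n\frac{w(X_l|Y_l)}{q(X_l,Y_l)}\,q(x,Y_l), \tag{1.2}$$

where $w$ is a conditional density chosen by the user. He proved that the variance of a summand is smallest when $w$ is the true conditional, which gives back (1.1). He offered empirical guidelines for $w$ and regarded a universal choice as extremely difficult.

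Later work has refined the weight (Wang, Chen, Kuo and Lewis 2019) or combined simulations on a grid of $x$-values (Papaspiliopoulos, Stumpf-Fétizon and Weare 2026). These constructions are aimed at small $j$. For large $j$ a grid is unavailable, and a small error in each coordinate of $w$ makes the weights in (1.2) degenerate. The question remains whether one procedure can approach the accuracy of the CMDE whatever the dimension and shape of the posterior.

In this paper we give such a procedure and determine its cost up to a logarithm. We discard $X_n$, forget which $X$ was drawn with which $Y$, and report the conditional density of the discarded value. All the unknown conditional constants cancel from this density. Its risk exceeds that of the CMDE by at most a factor that depends only on the maximal correlation between $x$ and $y$.

Several earlier ideas are related. Reweighting samples from densities with unknown constants is the subject of Vardi (1985), Kong et al. (2003) and Shirts and Chodera (2008). Their theory concerns a fixed number of densities, whereas here there are $n$ densities and one draw from each. Conditioning on an unordered sample to remove nuisance factors is classical (Kalbfleisch 1978).

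Permanents are the likelihood ratios of the broken sample problem (Bai and Hsing 2005; Jiao, Wu and Xu 2025), and they define the discrete Schrödinger bridges of Harchaoui, Liu and Pal (2024). The closest finite-sample results are the comparisons of permutation mixtures by Han and Niles-Weed (2024) and Liang and Han (2025). Those bounds use capacities and diameters of the family of conditionals, which are infinite even for a correlated bivariate normal. To our knowledge, neither the estimator below nor a comparison of this kind with the CMDE has appeared before.

Section 2 defines the estimator and states the risk bounds. Section 3 gives the lower bound. Section 4 treats two examples, and Section 5 is a short discussion. The proofs are in the appendices.

## 2 Permanental Marginal Density Estimation

We first fix notation. Let $g$ be the marginal density of $y$, and let $P$ and $Q$ be the laws with densities $f$ and $g$. The symbol $E_0$ denotes expectation when all the $X$'s and $Y$'s are independent, with laws $P$ and $Q$. Put

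$$K(x,y)=\frac{\pi(x,y)}{f(x)g(y)},\qquad \chi^2=E_0(K-1)^2 .$$

Let $\tau\in[1,\infty]$ be the smallest constant such that, under $\pi$,

$$\operatorname{Var}u(X)\le\tau\,E\operatorname{Var}\{u(X)\mid Y\}\quad\text{for all }u\in L^2(P). \tag{2.1}$$

Then $\tau=1/(1-\rho^2)$, where $\rho$ is the maximal correlation of $X$ and $Y$. This is the relaxation time of the two-block Gibbs kernel $G$, which moves $x\to y\to x'$ (Liu, Wong and Kong 1994). Also put

$$\beta(t)=\int\|G^t(x,\cdot)-P\|_{TV}\,dP(x).$$

The estimator does not run this sampler or use these quantities. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

Unless stated otherwise, the draws are independent. Define

$$h_n(x)=\sum_{\sigma}q(x,Y_{\sigma(n)})\prod_{i=1}^{n-1}q(X_i,Y_{\sigma(i)})=\sum_{l=1}^nb_l\,q(x,Y_l), \tag{2.2}$$

where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$. Thus $b_l$ is the permanent of the matrix $\{q(X_i,Y_m)\}_{i<n,\,m\ne l}$. Almost surely $b_n>0$ and $0<\int h_n<\infty$. The *permanental marginal density estimator* (PMDE) is

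$$\hat f_n=h_n\Big/\int h_n .$$

Like (1.1) and (1.2), it is a combination of the sections $q(\cdot,Y_l)$. When $q>0$, the quotient $h_n(x)/h_n(X_n)$ is Chen's ratio $q(x,Y_{\sigma(n)})/q(X_n,Y_{\sigma(n)})$, averaged over all pairings $\sigma$ in proportion to their likelihoods.

**Proposition 2.1** *The PMDE is the conditional density of $X_n$ given $X_1,\dots,X_{n-1}$ and the unordered collection $\{Y_1,\dots,Y_n\}$. In particular, $E\hat f_n(x)=f(x)$ for almost every $x$.*

**Proof:** After the $Y$'s are put in random order, the joint density of the sample is proportional to the permanent of $\{q(x_i,y_l)\}_{i,l\le n}$. As a function of $x_n$, this is (2.2). ■

Write $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$, and let

$$R_n=EH^2(\hat f_n,f),\qquad R_n^C=EH^2(\hat f_n^C,f).$$

The following is our main result.

**Theorem 2.2** *There is an absolute constant $C$ such that the following hold for every posterior density and every $n\ge1$.*

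*(a) If $\tau<\infty$, then*

$$R_n\le C\,\tau\log(2\tau)\,R_n^C\qquad\text{and}\qquad\sum_{m=1}^nR_m\le C\,\tau\sum_{m=1}^nR_m^C .$$

*(b) For every integer $t\ge1$, whether or not $\tau$ is finite,*

$$R_n\le C\{t\log(2t)\,R_n^C+\beta(t)\}.$$

**Proof:** See Appendices A and B. ■

The proof rests on an identity for the entropy of a permanent as one row and one column are added. The identity bounds the variation of $\hat f_n/f$ across one Gibbs step. Inequality (2.1) then turns this local bound into a global one, so no concentration of the random matrix is needed.

**Corollary 2.3** *If $\tau<\infty$, then for every $\lambda\ge1$,*

$$R_n\le C\tau\log(2\tau)\,\min\Big\{\frac{\chi^2}{n},\ \frac\lambda n+\pi(K>\lambda)\Big\}.$$

*If only $\beta(t)\to0$ is assumed, then still $R_n\to0$.*

**Proof:** See Appendix B. ■

Thus, when $\log K$ concentrates near the mutual information $I$ of the two blocks, about $\tau\log(2\tau)e^I$ draws suffice. The factor $e^I$ is the soft covering threshold (Wyner 1975), which also governs the CMDE.

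Three remarks concern the use of the estimator.

*Normalization.* The PMDE needs the single integral $\int h_n$, in place of the $n$ integrals in (1.1). Ratios of ordinates need no integral. Such ratios are what is required to locate modes, or to study the sensitivity of a Bayes factor (Bartoš et al. 2026). Let $X,\tilde X$ be fresh independent draws from $f$. Since $\min(1,\log^2z)\le C(\sqrt z-1)^2$,

$$E\min\Big[1,\Big\{\log\frac{h_n(X)}{h_n(\tilde X)}-\log\frac{f(X)}{f(\tilde X)}\Big\}^2\Big]\le CR_n,$$

where an undefined ratio counts as loss one.

*Computation.* The coefficients use $n(n-1)$ evaluations of $q$, and each ordinate uses $n$ more. The permanent of a nonnegative matrix can be approximated within a factor $1\pm\delta$, with high probability, in time polynomial in the input size and $1/\delta$ (Jerrum, Sinclair and Vigoda 2004). For $\delta\le1/2$, such approximations to the $b_l$ give a density within $O(\delta^2)$ of $\hat f_n$ in $H^2$.

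*Markov chain output.* Suppose the draws come from a stationary chain, thinned so that its transition law is within $\delta$ of $\pi$ in average total variation. The sample is then within $(n-1)\delta$ of an independent sample in total variation. The risk therefore increases by at most $2(n-1)\delta$.

## 3 The Price of Not Knowing the Conditional Density

We now show that the factor $\tau$ cannot be avoided by any other use of the evaluations.

An *$M$-evaluation rule* receives the draws, a random seed and a point $x$. It evaluates $q$ at no more than $M$ adaptively chosen points and returns a value $h(x)\ge0$, measurably in its inputs. The same seed is used for every $x$. Its estimate is $h/\int h$, and this last integral is supplied free. The loss is taken to be 2 if $\int h$ is zero or infinite.

Normalized kernel estimators and IWMDEs are rules of this kind, even when $w$ is fitted to the draws and to values of $q$ within the budget. The PMDE is an $n^2$-evaluation rule.

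**Theorem 3.1** *There are absolute constants $C_0,c>0$ with the following property. Let $T,D\ge C_0$, let $n,M\ge1$, and suppose that $\min(j,k-j)\ge C_0\log(nMD)$. Then there is a probability distribution over functions $q$ on $[0,1)^k$, all with $\tau\le T$ and $\chi^2\le D$, under which every $M$-evaluation rule based on $m\le n$ independent draws has average squared Hellinger risk at least*

$$c\min\{1,TD/m\}.$$

**Proof:** See Appendix C. ■

For these posteriors $R_m^C\le\chi^2/m\le D/m$. So every rule loses a factor of order $T$ against the CMDE once $m\ge TD$. Summing over $m\le n$ with $n\ge(TD)^2$ gives the same conclusion for cumulative risk. The second inequality in Theorem 2.2(a) therefore has the best possible order, and the first has the best order up to $\log(2\tau)$.

In particular, take $M\ge n^2$ in Theorem 3.1. The minimax risk over the class $\{\tau\le T,\ \chi^2\le D\}$ is then of order $\min(1,TD/n)$, up to a factor $\log T$. The PMDE achieves this without knowing $T$ or $D$.

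## 4 Illustration of the PMDE

### 4.1 A Multivariate Normal Model

Let $\pi$ be normal, with canonical correlations $s_1\ge s_2\ge\cdots$ between $x$ and $y$. Then

$$\tau=(1-s_1^2)^{-1},\qquad 1+\chi^2=\prod_r(1-s_r^2)^{-1}.$$

Fix the nonzero canonical correlations and let $j$ grow. Corollary 2.3 gives $R_n=O(1/n)$ uniformly in $j$ and $k$. The same bound holds after any smooth change of variables within each block, because the Jacobians only rescale rows and columns in (2.2). The marginal may then be highly multimodal.

For comparison, let $w$ be normal with the correct conditional mean and with $\sigma^2\ne1$ times the correct conditional covariance. The IWMDE weights $\pi(\cdot|Y_l)$ in proportion to $\exp\{(1-\sigma^{-2})W_l/2\}$. Here the $W_l$ are chi-squared with $j$ degrees of freedom, independent of each other and of the $Y$'s. As $j\to\infty$ with $n$ fixed, one term takes all the weight. Even after normalization, the risk of this IWMDE tends to $R_1^C$, the risk from a single draw.

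### 4.2 An Order-Constrained Model

Suppose that $\theta_1\le\cdots\le\theta_k$ and that the prior and likelihood otherwise factor between the two blocks, as in isotonic regression with known variance. Then

$$q(x,y)=q_1(x)\,q_2(y)\,1\{x_j\le y_1\}.$$

Let $v_1\le\cdots\le v_n$ be the ordered first coordinates of the $Y$'s. Let $r_l$ be the number of $i<n$ for which the last coordinate of $X_i$ is at most $v_l$. Note that $r_l\ge l-1$.

Assign rows to columns in increasing order of $v_l$. This shows that the permanent of the matrix of indicators is $\prod_l(r_l+1\{x_j\le v_l\}-l+1)$. Hence the PMDE has the closed form

$$h_n(x)\propto q_1(x)\prod_{l:\,v_l<x_j}\Big(1-\frac1{r_l-l+2}\Big).$$

The second factor is a product-limit estimator of the type introduced by Lynden-Bell (1971).

The constants can be computed when $\pi$ is uniform on $0\le\theta_1\le\cdots\le\theta_k\le1$. The blocks then interact only through $\theta_j$ and $\theta_{j+1}$. The two conditional expectation operators preserve polynomials of degree $r$ in these variables, multiplying the leading coefficient by $j/(j+r)$ and $(k-j)/(k-j+r)$, respectively. The nonzero eigenvalues of $G$ are the products of these two numbers. Therefore

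$$\tau=\frac{(j+1)(k-j+1)}{k+1},\qquad\chi^2=\sum_{r\ge1}\frac{j(k-j)}{(j+r)(k-j+r)}\le\sqrt{j(k-j)} .$$

Thus $R_n\le Ck^2(\log k)/n$ for every $1\le j<k$.

## 5 Discussion

The IWMDE pairs a new $x$ with each sampled $Y$. The PMDE also pairs the sampled $X$'s with each sampled $Y$, and these extra evaluations replace the weighting density. The difficulty of estimating the shape of a marginal is then controlled by the dependence between the two blocks, whatever happens inside either block.

The results have limits. We do not know whether the logarithm in Theorem 2.2(a) is needed. We make no claim about the cost of $\int h_n$ for large $j$, since for independent blocks this is the general problem of computing a normalizing constant. Dependent draws are covered only through thinning.

Finally, general algorithms for the permanent run in polynomial time but are expensive. Sinkhorn scaling of the same matrix is a natural cheaper substitute, and we have not proved that it satisfies Theorem 2.2.

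## Appendix A: An Entropy Inequality for Permanents

Let $U$ map $R^j$ measurably into the unit sphere of a separable Hilbert space. Put

$$V(U)=\tfrac12E\|U(X)-U(\tilde X)\|^2,\qquad\mathcal E(U)=\tfrac12E\|U(X)-U(X')\|^2 .$$

Here $X,\tilde X$ are independent with law $P$, and $X'\sim G(X,\cdot)$. For $T\ge1$ and $\eta\ge0$, say that $\pi$ has *property $(T,\eta)$* if

$$V(U)\le T\mathcal E(U)+\eta\quad\text{for all such }U. \tag{A.1}$$

Applying (2.1) to each coordinate of $U$ gives property $(\tau,0)$. Every $\pi$ also has property $(t,2\beta(t))$. Indeed, $G$ is self-adjoint with spectrum in $[0,1]$, so $\langle U,(I-G^t)U\rangle\le t\,\mathcal E(U)$. The left side differs from $V(U)$ by at most $2\beta(t)$.

Define

$$Z_m=\frac1{m!}\operatorname{perm}\{K(X_i,Y_l)\}_{i,l\le m}.$$

Take $m-1$ independent pairs from $\pi$ and one further $Y$ from $\pi(\cdot|x)$. Let $\mu_{m,x}$ be the law of the $m-1$ $X$'s together with the $m$ $Y$'s in random order. Its density with respect to $P^{m-1}\otimes Q^m$ is $Z_m$ with $X_m=x$.

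Let $U_m(x)$ be the square root of this density, a unit vector in $L^2(P^{m-1}\otimes Q^m)$. Put

$$\bar\mu_m=\int\mu_{m,x}\,dP(x),\qquad d_m=\mathcal E(U_m).$$

**Lemma A.1** *We have $R_m=\int H^2(\mu_{m,x},\bar\mu_m)\,dP(x)\le2V(U_m)$. Both $R_m$ and $d_m$ are nonincreasing in $m$.*

**Proof:** Let $\bar Z=\int U_m^2\,dP$, which is the density of $\bar\mu_m$. By Proposition 2.1, $\hat f_m(x)/f(x)=U_m(x)^2/\bar Z$. This gives the equality. The function $\bar U=\int U_m\,dP$ satisfies $0\le\bar U\le\bar Z^{1/2}$ pointwise, so

$$R_m=2-2\langle\bar U,\bar Z^{1/2}\rangle\le2-2\|\bar U\|^2=2V(U_m).$$

Adding an independent pair and reshuffling the $Y$'s takes $\mu_{m,x}$ to $\mu_{m+1,x}$. This operation does not depend on $x$, so it cannot increase Hellinger distances. ■

For the rest of this appendix assume $E_\pi\log K<\infty$. Put

$$F_m=E_0Z_m\log Z_m,\qquad J_m=E_\pi\log\frac{m-1+K}{m},\qquad\phi(z)=z\log z-z+1 .$$

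The number $F_m$ is the mutual information between $(X_1,\dots,X_m)$ and the unordered $Y$'s. Hence $0\le F_m\le mF_1<\infty$, and $F_1=J_1$.

Let $\kappa$ be either $m^{-1}\sum_{i\le m}K(X_i,Y_1)$ or $m^{-1}\sum_{l\le m}K(X_1,Y_l)$. Symmetry, followed by Jensen's inequality conditional on $(X_1,Y_1)$, gives

$$0\le E_0\phi(\kappa)=E_0\,\kappa\log\kappa=E_0\{K(X_1,Y_1)\log\kappa\}\le J_m. \tag{A.2}$$

The next lemma is the main step. Comparing systems of sizes $m$ and $m+1$ in this way is in the spirit of the cavity method of statistical physics.

**Lemma A.2** *For every $m\ge1$, $\;d_m\le8(F_m-F_{m+1})+19J_{m+1}$.*

**Proof:** For $1\le i\le m+1$, put $K_i=K(X_i,Y_{m+1})$. Let $A_i$ be $Z_m$ computed from $Y_1,\dots,Y_m$ and from $X_1,\dots,X_{m+1}$ with $X_i$ omitted. Let $\kappa$ be the average of the $K_i$. Expanding the permanent along its last column gives

$$Z_{m+1}=\frac1{m+1}\sum_iK_iA_i .$$

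On $\{\kappa>0\}$ define probabilities $p_i=K_i/\{(m+1)\kappa\}$, and put

$$\bar A=\sum p_iA_i=\frac{Z_{m+1}}\kappa,\qquad \mathrm{Ent}=\sum p_iA_i\log\frac{A_i}{\bar A},\qquad v=\bar A-\Big(\sum p_i\sqrt{A_i}\Big)^2 .$$

Set $\mathrm{Ent}=v=0$ when $Z_{m+1}=0$. Then $v\le\mathrm{Ent}$. To see this, scale so that $\bar A=1$ and use Jensen's inequality:

$$\mathrm{Ent}\ge-\log\Big(\sum p_i\sqrt{A_i}\Big)^2\ge v.$$

Next,

$$\kappa\,\mathrm{Ent}=\frac1{m+1}\sum_iK_iA_i\log A_i-Z_{m+1}\log Z_{m+1}+Z_{m+1}\log\kappa .$$

Each $K_i$ integrates to one over $Y_{m+1}$, and each $A_i$ integrates to one over $Y_1,\dots,Y_m$. We obtain the identity

$$E_0(\kappa\,\mathrm{Ent})=F_m-F_{m+1}+E_0\,\kappa\log\kappa. \tag{A.3}$$

Weighting by $K_1K_2$ makes $X_1$ and $X_2$ conditionally independent draws from $\pi(\cdot|Y_{m+1})$. They then have the law of $(X,X')$. Also, $\sqrt{A_1}$ and $\sqrt{A_2}$ are $U_m(X_2)$ and $U_m(X_1)$, evaluated at the same remaining variables. Thus

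$$d_m=\tfrac12E_0\{K_1K_2(\sqrt{A_1}-\sqrt{A_2})^2\}. \tag{A.4}$$

We split this expectation according to whether $\kappa\le4$. Averaging over ordered pairs of distinct indices, the part with $\kappa\le4$ equals

$$\frac{m+1}mE_0(\kappa^2v;\ \kappa\le4)\le8E_0(\kappa\,\mathrm{Ent}).$$

For the other part, use $(\sqrt{A_1}-\sqrt{A_2})^2\le A_1+A_2$ and integrate over $Y_1,\dots,Y_m$. This bounds it by $E_0(K_1K_2;\ \kappa>4)$.

If $\kappa>4$, then $\kappa-K_i/(m+1)>2$ for $i=1$ or $i=2$. The event for index $i$ does not involve $X_i$, so on that event $K_i$ integrates to one over $X_i$. Therefore

$$E_0(K_1K_2;\ \kappa>4)\le2E_0(K_1;\ \kappa>2)=2E_0(\kappa;\ \kappa>2)\le11E_0\phi(\kappa).$$

The last step uses $\phi(z)\ge(\log2-\frac12)z$ for $z\ge2$. Now apply (A.2) and (A.3). ■

**Lemma A.3** *Suppose that $J_r\le D/r$ for all $r\le m$. Then, for $0<\alpha\le1$,*

$$F_m\le5\sqrt\alpha\;mR_m+D\{2+\log(1/\alpha)\}.$$

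**Proof:** Take $m$ independent pairs from $\pi$, and let $S$ be the unordered collection of the $Y$'s. By the chain rule and the independence of the $X$'s,

$$F_m=\sum_{r=1}^ma_r,\qquad a_r=I(X_i;\,S,X_1,\dots,X_{i-1}),\quad i=m-r+1 .$$

Let $L(x)$ be the conditional density of $X_i$, relative to $P$, given $S,X_1,\dots,X_{i-1}$. Then $a_r=E\int\phi(L)\,dP$.

Suppose we also reveal which members of $S$ are $Y_1,\dots,Y_{i-1}$. The conditional density becomes $r^{-1}\sum_{l\ge i}K(x,Y_l)$, and $L$ is a conditional expectation of this function. Jensen's inequality and (A.2) give

$$a_r\le D/r. \tag{A.5}$$

Put $\kappa(x)=m^{-1}\sum_{l\le m}K(x,Y_l)$. The same representation shows that $L\le(m/r)\kappa$ and $E(L\mid S)=\kappa$. If instead we reveal all the $X$'s other than $X_i$, Jensen's inequality and Proposition 2.1 give $E\int(\sqrt L-1)^2dP\le R_m$.

We use the standard inequality $\phi(z)\le(3+\log_+z)(\sqrt z-1)^2$. With $s=\sqrt z$, it follows from $\log s\le s-1$ when $s\le1$, and from $\log s\le(s-1/s)/2$ when $s\ge1$. We also have

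$$\log_+L\le1+\log(m/r)+\log_+(\kappa/e),$$

and $(\sqrt L-1)^2\le L$ when $L\ge1$. Hence

$$\phi(L)\le\{4+\log(m/r)\}(\sqrt L-1)^2+L\log_+(\kappa/e).$$

Take expectations, using $E(L\mid S)=\kappa$, the bound $z\log_+(z/e)\le\phi(z)$, and (A.2). This gives

$$a_r\le\{4+\log(m/r)\}R_m+D/m. \tag{A.6}$$

By (A.6), the terms with $r\le\alpha m$ sum to at most $\alpha\{5+\log(1/\alpha)\}mR_m+D$. By (A.5), the other terms sum to at most $D\{1+\log(1/\alpha)\}$. Finally, $\alpha\{5+\log(1/\alpha)\}\le5\sqrt\alpha$. ■

**Lemma A.4** *Suppose that $\pi$ has property $(T,\eta)$. Then*

$$\sum_{m\le n}R_m\le76\,T\sum_{m\le n}J_m+2n\eta. \tag{A.7}$$

*If also $J_r\le D/r$ for all $r\le n$, then*

$$mR_m\le C\{T\log(2T)D+n\eta\}\quad\text{for all }m\le n. \tag{A.8}$$

**Proof:** Lemma A.1 and (A.1) give $R_m\le2Td_m+2\eta$. Also $R_1\le J_1$, since $(\sqrt z-1)^2\le\phi(z)$. This settles $n=1$.

For $n\ge2$, sum Lemma A.2 and use $F_1=J_1$ and $F_n\ge0$. We get $\sum_{m<n}d_m\le19\sum_{m\le n}J_m$. Since $d_n\le d_{n-1}$, (A.7) follows.

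For (A.8), let $2m\le n$. Monotonicity and Lemma A.2 give

$$m\,d_{2m}\le\sum_{r=m}^{2m-1}d_r\le8F_m+19D .$$

Therefore $2mR_{2m}\le32TF_m+76TD+2n\eta$. Apply Lemma A.3 with $\alpha=(320T)^{-2}$ to obtain

$$2mR_{2m}\le\tfrac12\,mR_m+CT\log(2T)D+2n\eta .$$

Starting from $R_1\le D$, induction proves (A.8) when $m$ is a power of two. Monotonicity of $R_m$ extends it to all $m\le n$, at the cost of a factor two. ■

## Appendix B: Proof of Theorem 2.2 and Corollary 2.3

Put

$$\Delta_m=E_0\min\{(K-1)^2/m,\ |K-1|\}.$$

This sequence is nonincreasing in $m$.

**Lemma B.1** *For every $m\ge1$, $\;\Delta_m\le6R_m^C$.*

**Proof:** Fix $x$. Let $\kappa=m^{-1}\sum_lK(x,Y_l)$ and $\xi=\{K(x,Y_1)-1\}/m$, so that $E\xi=0$ and $\xi\ge-1$. By Bernoulli's inequality, for $s>0$,

$$Ee^{-s\kappa}-e^{-s}=e^{-s}\{(Ee^{-s\xi})^m-1\}\ge m\{Ee^{-s(1+\xi)}-e^{-s}\}.$$

The integral $\int_0^\infty(1-e^{-sz})s^{-3/2}ds$ is a constant multiple of $\sqrt z$. Integrating the last display against $s^{-3/2}ds$ therefore gives

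$$2(1-E\sqrt\kappa)\ge2m(1-E\sqrt{1+\xi})=mE(\sqrt{1+\xi}-1)^2\ge\frac m6E\min(\xi^2,|\xi|).$$

Now integrate with respect to $P(dx)$. ■

**Proof of Theorem 2.2:** By Lemma B.1 and the remarks after (A.1), it suffices to show that property $(T,\eta)$ implies

$$R_n\le C\{T\log(2T)\Delta_n+\eta\},\qquad\sum_{m\le n}R_m\le C\Big\{T\sum_{m\le n}\Delta_m+n\eta\Big\}. \tag{B.1}$$

Call a pair $(x,y)$ *light* if $K(x,y)\le n+1$, and *heavy* otherwise. Let $\epsilon$ be the $\pi$-probability of a heavy pair, and put $p=1-\epsilon$. Then

$$\epsilon=E_0(K;\ K>n+1)\le2\Delta_n.$$

If $\epsilon>1/2$, then (B.1) is trivial because $R_m\le2$. So assume $p\ge1/2$.

Let $\pi^*$ be $\pi$ conditioned on the light pairs, and mark all quantities defined from $\pi^*$ with a star. Let $a(x)$ and $b(y)$ be the conditional probabilities of a light pair given $x$ and given $y$. Then

$$dP^*=\frac ap\,dP,\qquad dQ^*=\frac bp\,dQ,\qquad K^*=\frac{pK}{ab}\ \text{ on light pairs}.$$

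*Step 1: bounds on $J_m^*$.* We have $m-1+K^*\le(m-1+K)/(ab)$. Also $\int a\log(1/a)\,dP\le\int(1-a)\,dP=\epsilon$, and likewise for $b$. Hence

$$pJ_m^*\le E_\pi\Big\{\log\Big(1+\frac{K-1}m\Big);\ K\le n+1\Big\}+2\epsilon. \tag{B.2}$$

For each integer $s\ge1$ we have $E_0(K-1;\ K\le s+1)\le0$, and so

$$E_\pi(K-1;\ K\le s+1)\le E_0\{(K-1)^2;\ K\le s+1\}\le s\Delta_s. \tag{B.3}$$

Using $\log(1+z)\le z$ and taking $s=n$ gives

$$J_m^*\le10\,n\Delta_n/m\qquad(m\le n). \tag{B.4}$$

In particular $J_1^*<\infty$, so Appendix A applies to $\pi^*$.

To bound the sum over $m$, split (B.2) at $K=m+1$. By (B.3), the part with $K\le m+1$ is at most $\Delta_m$. For the other part, note that

$$\sum_{1\le m<K-1}\log\Big(1+\frac{K-1}m\Big)\le\int_0^{K-1}\log\Big(1+\frac{K-1}s\Big)ds\le2(K-1).$$

Its total contribution is therefore at most $2E_0\{K(K-1);\ 2<K\le n+1\}\le4n\Delta_n$. Since $n\Delta_n\le\sum_{m\le n}\Delta_m$, we get

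$$\sum_{m\le n}J_m^*\le18\sum_{m\le n}\Delta_m. \tag{B.5}$$

*Step 2: property (A.1) for $\pi^*$.* Since $P^*\le2P$, we have $V^*(U)\le4V(U)$.

Consider the Gibbs step $X\to Y\to X'$ under $\pi$. With probability at most $2\epsilon$, one of $(X,Y)$ and $(X',Y)$ is heavy. Where both are light, the density of the triple is $p\,b(y)\le1$ times its density under $\pi^*$. Thus $\mathcal E(U)\le\mathcal E^*(U)+4\epsilon$. It follows that $\pi^*$ has property

$$(4T,\ 16T\epsilon+4\eta). \tag{B.6}$$

*Step 3: return to $\pi$.* Fix $m\le n$. Let $\nu_x$ be defined like $\mu_{m,x}$, except that the extra $Y$ is drawn from $\pi^*(\cdot|x)$. Then $\mu_{m,x}$ is a mixture that gives weight $a(x)$ to $\nu_x$. Put $\bar\nu=\int\nu_x\,dP^*(x)$.

Let $N_m-1$ be the number of light pairs among the other $m-1$. It is binomial with parameters $m-1$ and $p$. Given $N_m=r$, the law $\nu_x$ arises from $\mu^*_{r,x}$ by adding $m-r$ independent heavy pairs and shuffling both lists. This operation does not depend on $x$. Convexity and contraction of $H^2$ give

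$$H^2(\mu_{m,x},\bar\nu)\le a(x)\,EH^2(\mu^*_{N_m,x},\bar\mu^*_{N_m})+2\{1-a(x)\}.$$

A variance is at most the mean squared distance to any fixed point, so $V(U_m)\le\int H^2(\mu_{m,x},\bar\nu)\,dP(x)$. By Lemma A.1,

$$R_m\le2p\,ER^*_{N_m}+4\epsilon. \tag{B.7}$$

Apply (A.8) to $\pi^*$, using (B.4) and (B.6). Since $E(1/N_n)\le1/(np)$, inequality (B.7) gives the first part of (B.1).

For every $r\ge1$ we have $\sum_{m\ge1}\Pr(N_m=r)=1/p$. So (B.7) also gives

$$\sum_{m\le n}R_m\le2\sum_{r\le n}R_r^*+4n\epsilon.$$

Now (A.7), (B.5) and (B.6) give the second part of (B.1). ■

**Proof of Corollary 2.3:** From the definition, $\Delta_n\le\chi^2/n$ and

$$\Delta_n\le\frac1n+E_\pi\min\Big(1,\frac Kn\Big)\le\frac{2\lambda}n+\pi(K>\lambda).$$

The first claim follows from (B.1). Dominated convergence gives $\Delta_n\to0$ for every posterior. Hence (B.1), with property $(t,2\beta(t))$, gives $\limsup_nR_n\le C\beta(t)$ for every $t$. ■

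## Appendix C: Proof of Theorem 3.1

**Proof:** We hide the support of $q$, so that evaluations reveal nothing about the volumes of its pieces. We then apply Le Cam's two-point argument to those volumes.

*Construction.* Let $C_1$ be a large absolute constant, and take $C_0\ge2C_1$. Put

$$d=\lfloor D/C_1\rfloor\ge2,\qquad\gamma=C_1/T\le1,\qquad s=\min(j,k-j),\qquad N=\lfloor2^{s/2}\rfloor .$$

Divide $[0,1)^j$ and $[0,1)^{k-j}$ into cubes of side $1/2$, called cells. Draw $t_1,\dots,t_d$ independently and uniformly from $[1,2]$.

Choose, uniformly at random, disjoint unions $A_1,\dots,A_d$ of $x$-cells, where $A_a$ has $\lceil N/t_a\rceil$ cells. Independently choose disjoint unions $B_1,\dots,B_d$ of $y$-cells, where $B_b$ has $\lceil Nt_b\rceil$ cells. There are enough cells when $C_0$ is large. Call $a$ and $b$ the labels of these cells. Set

$$q=1\{a=b\}+\gamma/d\ \text{ on }A_a\times B_b,\qquad q=0\ \text{ elsewhere}.$$

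Every union has between $N/2$ and $2N$ cells. So each label has marginal probability of order $1/d$, and $K$ is within absolute constant factors of $d\,1\{a=b\}+\gamma$. For $C_1$ large enough, $1/T\le K\le D$ on the support.

The upper bound gives $\chi^2\le D$. The lower bound writes $\pi$ as a mixture of $P\otimes Q$, with weight $1/T$, and another coupling of $P$ and $Q$. Hence $\rho\le1-1/T$ and $\tau\le T$.

*Step 1: reduction to a ratio.* The density $f$ is constant on each $A_a$. Fix $a\ne a'$, and let $X$ and $X'$ be fresh independent uniform points of $A_a$ and $A_{a'}$. Then $f(X)/f(X')$ lies in $[1/2,2]$ and equals

$$r(t)+O(1/N),\qquad r(t)=\frac{t_a+\gamma\bar t}{t_{a'}+\gamma\bar t},\qquad\bar t=\frac1d\sum_bt_b .$$

Let $\hat r$ be $h(X)/h(X')$ clipped to $[1/2,2]$, with the value one if the ratio is undefined. Put $L=h/(f\int h)$. Then

$$\{\hat r-f(X)/f(X')\}^2\le C\big[\{\sqrt{L(X)}-1\}^2+\{\sqrt{L(X')}-1\}^2\big].$$

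This is a Lipschitz bound when both square roots lie in $[1/2,3/2]$, and otherwise it follows from the clipping. If $h$ cannot be normalized, the left side is still at most a constant times the loss.

Each $A_a$ has probability at least $c/d$. So the risk of the rule is at least $c$ times the mean squared error of $\hat r$, averaged over pairs $a\ne a'$. It suffices to bound this error from below for each pair.

*Step 2: the evaluations add almost nothing to the labels.* Condition on $t$ and on the labels of the $m$ draws. Except with probability $O(n^2/N)$, the points $X_1,\dots,X_m,X,X'$ occupy distinct cells, and so do $Y_1,\dots,Y_m$.

Given this event, the occupied cells are uniformly distributed distinct cells, and the points are uniform within them. The other labelled cells number at most $2dN$ in each block, and they are uniformly distributed among the unoccupied cells.

Define $q^\circ$ like $q$, but treat every unoccupied cell as unlabelled. Run the rule on $q^\circ$ at $X$ and at $X'$. Its queries number at most $2M$ and do not depend on the positions of the other labelled cells. They meet one of those cells with probability $O(MdN2^{-s})$. If they meet none, the runs on $q$ and $q^\circ$ agree.

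Thus $\hat r$ can be coupled to a randomized function $\tilde r$ of the labels alone, whose randomization does not depend on $t$. The two differ with probability $O(\zeta)$, where

$$\zeta=(n^2+Md)\,2^{-s/2}.$$

At a further cost of $O(n/N)=O(\zeta)$ in total variation, we may ignore rounding. The $m$ label pairs are then independent with law

$$p_t(b,b')\propto\big(1\{b=b'\}+\gamma/d\big)\,t_{b'}/t_b. \tag{C.1}$$

All the ratios involved are bounded. So the mean squared error of $\hat r$ is at least $E\{\tilde r-r(t)\}^2-O(\zeta)$.

*Step 3: two points.* Let $t'$ be obtained from $t$ by increasing $t_a\in[1,3/2]$ by $\delta\le1/2$. The diagonal entries on the right of (C.1) do not change, and they sum to at least $d$. Exactly $2(d-1)$ other entries change. Each has order $\gamma/d$ and changes by a factor $1+O(\delta)$.

Apply the inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$ to the vectors of square roots of these entries. This gives

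$$H^2(p_t,p_{t'})\le C\gamma\delta^2/d .$$

Take $\delta=\min\{1/2,\,c\sqrt{d/(\gamma m)}\}$ with $c$ small. The laws of the two label samples are then within $1/2$ in total variation. On the other hand,

$$\frac{\partial r}{\partial t_a}=\frac{t_{a'}+\gamma\bar t+(\gamma/d)(t_{a'}-t_a)}{(t_{a'}+\gamma\bar t)^2}\ge\frac1{32}.$$

So the mean squared errors of $\tilde r$ at $t$ and at $t'$ sum to at least $(\delta/32)^2/4$. Integrate over $t_a\in[1,3/2]$ and over the other coordinates of $t$. We obtain

$$E\{\tilde r-r(t)\}^2\ge c\delta^2\ge c\min\{1,TD/m\}.$$

The right side is at least $c/n$. For $C_0$ large, the condition $s\ge C_0\log(nMD)$ makes the $O(\zeta)$ term less than half of it. The distribution of $q$ does not depend on $m$, and the theorem follows. ■
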